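\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bR}{\mathbb R}
\newcommand{\bP}{\mathbb P}
\newcommand{\bB}{\mathbb B}
\newcommand{\sF}{\mathscr F}
\newcommand{\sG}{\mathscr G}
\newcommand{\dn}{\partial_\nu}
\newcommand{\av}[1]{\big[\!\big[#1\big]\!\big]}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

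\title{Optimal Liquidation in Multidimensional Target Zones and the Neumann Problem for Degenerate Backward SPDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider optimal liquidation when the costs depend on a diffusion that is normally reflected in a uniformly $C^3$ domain of $\bR^n$. The coefficients are random and Lipschitz in space, and they satisfy the usual boundedness conditions. The problem leads to a backward stochastic partial differential equation (BSPDE) with a Neumann boundary condition and an infinite terminal value. Elliott, Qiu and Wei solved this equation on a half-line under superparabolicity. We treat every dimension and replace superparabolicity by a condition on the boundary alone: uniformly along it, the noise has a normal component or the drift points outward. We prove existence and uniqueness of a nonnegative Lipschitz weak solution and obtain the optimal feedback control. For deterministic autonomous dynamics on a half-line, this condition is also necessary for solvability with arbitrary costs. Under superparabolicity the solution is strong up to the boundary, again in every dimension.
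\end{abstract}

\section{Introduction}

Fix $T>0$ and a complete probability space carrying three independent noises. Two are Wiener processes $W$ and $B$, of dimensions $d$ and $m$. The third is a Poisson random measure $\pi$ with intensity $dt\,\mu(dz)$, where $\mu$ is a finite measure on a Euclidean Borel set $\cZ$. Let $\sF$, $\sG$ and $\bar\sF$ be the augmented filtrations of $W$, of $\overline W=(W,B)$ and of $(W,B,\pi)$, and put $E_t=E[\,\cdot\,|\bar\sF_t]$. By independence, $E_t$ acts on $\sG_T$-measurable variables as conditioning on $\sG_t$, and on $\sF_T$-measurable variables as conditioning on $\sF_t$.

Let $q\in(1,\infty)$, and let $\cD\subset\bR^n$ be a domain with inward unit normal $\nu$. The liquidation problem is
\begin{equation}\label{value}
V_t(x,y)=\essinf_{(\xi,\rho)}E_t\int_t^T\Big(\eta_s(y^{t,y}_s)|\xi_s|^q+\lambda_s(y^{t,y}_s)|x_s|^q+\int_\cZ\gamma_s(y^{t,y}_s,z)|\rho_s(z)|^q\mu(dz)\Big)ds,
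\end{equation}
subject to
\begin{equation}\label{state}
\left\{\begin{aligned}
x_s&=x-\int_t^s\xi_r\,dr-\int_t^s\!\!\int_\cZ\rho_r(z)\,\pi(dr,dz),\qquad x_T=0,\\
y^{t,y}_s&=y+\int_t^s\beta_r(y^{t,y}_r)\,dr+\int_t^s\Sigma_r(y^{t,y}_r)\,d\overline W_r+\int_t^s\nu(y^{t,y}_r)\,dL_r\ \in\bar\cD .
\end{aligned}\right.
\end{equation}
Here $\Sigma\,d\overline W=\sigma\,dW+\bar\sigma\,dB$, and all coefficients are $\sF$-predictable. The process $L$ starts from zero, is continuous and nondecreasing, and grows only when $y^{t,y}\in\partial\cD$. A control $(\xi,\rho)$ is \emph{admissible} if it is $\bar\sF$-predictable, $E\int_t^T(|\xi_s|^q+\int_\cZ|\rho_s|^qd\mu)\,ds<\infty$ and $x_T=0$.

The position $x_s$ is reduced at rate $\xi$ in the primary market and by orders $\rho$ in a dark pool. The weights $\eta$, $\lambda$ and $\gamma$ price market impact, inventory risk and adverse selection. The factor $y^{t,y}$ models quantities, such as exchange rates, that are kept in a target zone by intervention \cite{Krugman,NS}.

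Put $q^*=q/(q-1)$ and $\alpha=\frac12\Sigma\Sigma^*$. Summing over repeated indices, write
\[
\alpha:D^2u=\alpha^{ij}D_{ij}u,\qquad \cL u=\alpha:D^2u+\beta\cdot Du,\qquad \sigma:D\psi=\sigma^{ik}D_i\psi^k .
\]
One expects $V_t(x,y)=u_t(y)|x|^q$, where
\begin{equation}\label{BSPDE}
\left\{\begin{aligned}
-du_t&=\big[\cL u+\sigma:D\psi+F(t,y,u)\big]dt-\psi_t\,dW_t&&\text{in }[0,T)\times\cD,\\
\dn u&=0&&\text{on }[0,T)\times\partial\cD,\\
u_T&=\infty&&\text{on }\bar\cD,
\end{aligned}\right.
\end{equation}
\[
F(t,y,u)=\lambda_t(y)-\frac{(q-1)|u|^{q^*}}{\eta_t(y)^{q^*-1}}-\mu(\cZ)u+\int_\cZ\frac{\gamma_t(y,z)\,u}{(\gamma_t(y,z)^{q^*-1}+|u|^{q^*-1})^{q-1}}\,\mu(dz).
\]
The last integrand is read as $u$ when $\gamma=\infty$. We also use $0/0=0$ and $\infty\cdot0=0$.

Without reflection, the problem has been solved through singular backward stochastic differential equations (BSDEs) \cite{AJK,KP}, singular PDEs \cite{GHS} and singular BSPDEs \cite{GHQ}. Horst, Qiu and Zhang \cite{HQZ} allow degenerate coefficients in the whole space.

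With reflection, the closest result is that of Elliott, Qiu and Wei \cite{EQW}. They prove existence, verification and uniqueness for strong solutions of \eqref{BSPDE} when $\cD$ is a half-line and the superparabolicity condition $|\bar\sigma|^2\ge\kappa>0$ holds. This condition excludes the basic model in which the factor and the coefficients are driven by the same noise, that is, $\bar\sigma=0$. Their work builds on that of Bayraktar and Qiu \cite{BQ}, who treat superparabolic equations on an interval with finite terminal values and mention multidimensional extensions without carrying them out. Recently Buckdahn, Li and Li \cite{BLL} constructed viscosity solutions of fully nonlinear, possibly degenerate BSPDEs with Neumann conditions in multidimensional domains, again with finite terminal values. Their uniqueness theorem is for linear one-dimensional equations with an independent nondegenerate noise. We know of no earlier uniqueness theorem for the Neumann problem of degenerate BSPDEs.

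In this paper we keep the assumptions of \cite{EQW} on boundedness and Lipschitz continuity, and improve their theorem in two respects. First, $\cD$ may be any uniformly $C^3$ domain of $\bR^n$; it need not be bounded or convex. Second, superparabolicity is replaced by condition (B) of Section \ref{sec2}, which restricts the coefficients only on $\partial\cD$. It allows $\bar\sigma\equiv0$, and even $\Sigma\equiv0$ if the drift points strictly outward. On a half-line with deterministic autonomous dynamics, (B) cannot be weakened. In this generality the solution may be no better than Lipschitz, so existence and uniqueness are proved among nonnegative weak solutions. When superparabolicity holds, the solution is strong.

The main obstacle, noted in \cite{BQ}, is that energy methods do not apply to weak solutions of the Neumann problem. Integrating $\sigma:D\psi$ by parts produces a boundary value of $\psi$, which is not available. We therefore never integrate by parts on $\partial\cD$. For uniqueness, we evaluate a solution along diffusions that a singular drift keeps inside $\cD$. Near the boundary only $\dn u$ then enters the error. For existence, we start from the value function and couple two factor processes started on the same normal line. This bounds $\dn u$ by the square root of the distance to $\partial\cD$. The same rate is just enough to remove a cutoff in the second-order energy estimates.

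Several ingredients come from earlier work. The exponential weight in Lemma \ref{lem-stab} is due to Lions and Sznitman \cite{LS}. Approximation of reflection by a singular drift appears in \cite{AL}, and averaging over the starting point of a flow is used for Sobolev solutions in \cite{BM}. Our coupling quantifies the known fact that the derivative of a reflected flow loses its normal component at the boundary \cite{Andres,Burdzy}. That the normal derivative solves a Dirichlet problem is used in \cite{BQ,EQW}. Kim and Ryu \cite{KR} combine this observation with tangential estimates for forward SPDEs in a half-space, and Proposition \ref{prop-H2} proceeds in the same order.

Section \ref{sec2} states the result. Section \ref{sec3} links weak solutions to forward-backward SDEs (FBSDEs), and Section \ref{sec4} develops the linear theory. The main theorem is proved in Section \ref{sec5}. The appendix collects three facts about the whole space.

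\section{Preliminaries and main result}\label{sec2}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the spatial $L^2$ product and norm, $\bB_R(z)$ for the open ball, and $\bB_R=\bB_R(0)$. A superscript $\eps$ denotes spatial convolution with a standard mollifier supported in $\bB_\eps$. Constants $c,C>0$ are deterministic and may change from line to line.

\begin{ass}\label{ass}
\begin{enumerate}[$(\mathcal A1)$]
\item (Domain) $\cD=\{\phi>0\}$ and $\partial\cD=\{\phi=0\}$, where $\phi\in C^3_b(\bR^n)$ and $|D\phi|=1$ on $\{|\phi|\le\delta_0\}$ for some $\delta_0>0$.
\item (Measurability and bounds) The coefficients $\beta,\sigma,\bar\sigma,\eta,\lambda,\gamma$ are defined for $y\in\bR^n$. They are jointly measurable, and $\sF$-predictable in $(\omega,t)$. The first five are bounded by a constant $\Lambda$. Moreover $\lambda\ge0$, $\gamma\in[0,\infty]$ and $\eta\ge\kappa_0$ for a constant $\kappa_0>0$.
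\item (Lipschitz continuity) The first five coefficients are $\Lambda$-Lipschitz in $y$. Each function $\gamma_t(\cdot,z)$ is either finite and $\Lambda$-Lipschitz or identically $\infty$.
\end{enumerate}
\end{ass}

This assumption is in force throughout. It covers half-spaces, bounded $C^3$ domains and exterior domains with compact $C^3$ boundary. We set $\nu=D\phi$ and $\dn=\nu\cdot D$ on all of $\bR^n$. Since $D^2\phi\,\nu=0$ on $\{|\phi|<\delta_0\}$, the integral curves of $\nu$ are straight there. Thus $\phi(y+h\nu(y))=\phi(y)+h$ whenever $|\phi(y)|$ and $|\phi(y)+h|$ are less than $\delta_0$.

We use three further conditions. Each is required for all $(\omega,t)$, with some constants $\kappa,K>0$:
\begin{align*}
&\text{(B)}&K|\Sigma^*\nu|^2-\cL\phi&\ge\kappa\quad\text{on }\partial\cD,\\
&\text{(NC)}&|\Sigma^*\nu|^2&\ge\kappa\quad\text{on }\partial\cD,\\
&\text{(SP)}&\bar\sigma\bar\sigma^*&\ge\kappa I\quad\text{on }\bar\cD.
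\end{align*}
Superparabolicity (SP) implies the noncharacteristic condition (NC), which implies (B) because $\cL\phi$ is bounded. Condition (B) is of the Fichera type familiar from degenerate elliptic equations \cite{OR}. On $\cD=(a,\infty)$ it reads $K|\Sigma_t(a)|^2-\beta_t(a)\ge\kappa$.

\begin{defn}\label{def-lin}
Let $\tau\in(0,T)$, and let $f$ be a bounded $\sF$-predictable field that is continuous in $y\in\bar\cD$. A pair $(w,\zeta)$ of $\sF$-predictable fields is a \emph{weak solution} of
\begin{equation}\label{lin}
-dw_t=[\cL w+\sigma:D\zeta+f]\,dt-\zeta_t\,dW_t\quad\text{in }[0,\tau]\times\cD
\end{equation}
if the following hold.
\begin{enumerate}[(a)]
\item $w$ is bounded and a.s.\ continuous on $[0,\tau]\times\bar\cD$. For each $R$, the weak gradient $Dw$ is bounded on $\Omega\times[0,\tau]\times(\cD\cap\bB_R)$. For each compact $Q\subset\cD$, $\zeta\in L^2(\Omega\times[0,\tau]\times Q)$.
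\item For each $\chi\in C_c^\infty(\cD)$, a.s.\ for all $t\le\tau$,
\begin{align*}
\langle w_t,\chi\rangle=\langle w_\tau,\chi\rangle&+\int_t^\tau\Big(\langle\beta\cdot Dw+f,\chi\rangle-\langle D_jw,D_i(\alpha^{ij}\chi)\rangle-\langle\zeta^k,D_i(\sigma^{ik}\chi)\rangle\Big)ds\\
&-\int_t^\tau\langle\zeta^k,\chi\rangle\,dW^k_s .
\end{align*}
\end{enumerate}
Let $N_{\delta,R}(s)=\esssup\{|\dn w_s(y)|:0<\phi(y)<\delta,\ |y|<R\}$. The solution satisfies the \emph{Neumann condition} if, for all $R,\epsilon>0$,
\begin{equation}\label{Neu}
\int_0^\tau\bP\big(N_{\delta,R}(s)>\epsilon\big)\,ds=o(\delta)\quad\text{as }\delta\downarrow0 .
\end{equation}
\end{defn}

Condition \eqref{Neu} holds if $\dn w$ tends to zero uniformly at the boundary. It also holds if $\cD=(a,\infty)$, $w\in L^2(\Omega\times[0,\tau];H^2(a,a+1))$ and $Dw(a)=0$. Indeed, in that case $N_{\delta,R}^2\le\delta\int_a^{a+\delta}|D^2w|^2dy$ for small $\delta$, and Chebyshev's inequality applies.

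\begin{defn}\label{def-sing}
A pair $(u,\psi)$ with $u\ge0$ is a \emph{weak solution of \eqref{BSPDE}} if it has two properties. For every $\tau<T$, it is a weak solution of \eqref{lin} with $f=F(\cdot,\cdot,u)$ and satisfies \eqref{Neu}. Almost surely, $u_t\to\infty$ locally uniformly on $\bar\cD$ as $t\uparrow T$.
\end{defn}

\begin{thm}\label{main}
Let Assumption \ref{ass} hold.
\begin{enumerate}[(i)]
\item (Existence) Under \emph{(B)}, BSPDE \eqref{BSPDE} has a weak solution. Almost surely, for all $t<T$ and a.e.\ $y\in\cD$,
\begin{gather}
\frac{\kappa_0e^{-\mu(\cZ)T}}{(T-t)^{q-1}}\le u_t(y)\le\frac{\Lambda(1+T^q)}{(T-t)^{q-1}},\label{bounds}\\
|Du_t(y)|\le\frac{C}{(T-t)^{q-1}},\qquad|\dn u_t(y)|\le\frac{C}{(T-t)^{q-1}}\sqrt{\frac{\phi(y)}{T-t}}.\label{grad}
\end{gather}
\item (Verification) Every weak solution satisfies $V_t(x,y)=u_t(y)|x|^q$ a.s., for all $t<T$, $x\in\bR$ and $y\in\bar\cD$. With $y_s=y^{t,y}_s$, an optimal control is
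\begin{equation}\label{feedback}
\xi^*_s=\Big(\frac{u_s(y_s)}{\eta_s(y_s)}\Big)^{q^*-1}x_s,\qquad
\rho^*_s(z)=\frac{u_s(y_s)^{q^*-1}\,x_{s-}}{\gamma_s(y_s,z)^{q^*-1}+u_s(y_s)^{q^*-1}}.
\end{equation}
\item (Uniqueness) There is at most one weak solution. Under \emph{(NC)}, this remains true if the terminal condition is weakened to $u_t(y)\to\infty$ for $\bP\otimes dy$-a.e.\ $(\omega,y)$.
\item (Strong solution) Under \emph{(SP)}, for each $\tau<T$ there is $C_\tau$ such that, for all $t\le\tau$ and $z\in\bR^n$,
\begin{equation}\label{H2}
E_t\int_t^\tau\!\!\int_{\cD\cap\bB_1(z)}\big(|D^2u|^2+|\psi|^2+|D\psi|^2\big)\,dy\,ds\le C_\tau\quad\text{a.s.}
\end{equation}
\item (Necessity of \emph{(B)} on a half-line) Let $\cD=(a,\infty)$, and let $\beta,\Sigma$ depend only on $y$. If \emph{(B)} fails, there are deterministic costs $\eta,\lambda,\gamma$ as in Assumption \ref{ass} for which \eqref{BSPDE} has no weak solution.
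\end{enumerate}
\end{thm}

\begin{rmk}
The setting of \cite{EQW} is $\cD=(a,\infty)$ with (SP). Summing \eqref{H2} over unit intervals and using \eqref{bounds}--\eqref{grad} gives the bounds obtained there for $(\theta u,\theta\psi)$, where $\theta(y)=(1+|y-a|^2)^{-1}$. The paths of $u$ are continuous in $H^1_{loc}(\cD)$ by \cite{KrRo}. Since $Du$ is bounded, the paths of $\theta u$ are then continuous in $H^1(\cD)$.

By the observation after Definition \ref{def-lin}, part (iii) covers every nonnegative solution in the uniqueness class of \cite{EQW}. Nonnegativity is not listed in the uniqueness statement of the arXiv version of that paper, but Remark \ref{rmk-sign} shows that some such restriction is needed. For $n\ge2$ we assert uniqueness only with the Neumann condition understood as in \eqref{Neu}.
\end{rmk}

\section{A link between FBSDEs and degenerate BSPDEs}\label{sec3}

None of (B), (NC), (SP) is used in this section. We begin with the estimate of \cite{LS}, in a form that allows the push to act in a boundary layer.

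\begin{lem}\label{lem-stab}
Let $0\le\delta\le\delta_0$. For $i=1,2$, let $X^i$ be continuous, $\sG$-adapted and $\bar\cD$-valued on $[t,T]$, with
\[
dX^i=b^i\,ds+S^i\,d\overline W+\nu(X^i)\,dL^i .
\]
Here $b^i,S^i$ are bounded, and $L^i$ is continuous and nondecreasing, starts from zero, and grows only when $\phi(X^i)\le\delta$. Put $\Delta=X^1-X^2$ and $e=|b^1-b^2|+|S^1-S^2|$.
\begin{enumerate}[(a)]
\item If $\delta=0$ and $p\ge2$, then $E_t\sup_{[t,s]}|\Delta|^p\le C_p|\Delta_t|^p+C_pE_t(\int_t^se_r^2\,dr)^{p/2}$.
\item If $\Delta_t=0$ and $e\le C|\Delta|$, then $E|\Delta_s|^2\le C\delta\,E[L^1_s+L^2_s]$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $k=\sup|D^2\phi|$. By Taylor's formula,
\[
2\Delta\cdot\nu(X^1)\le2\big(\phi(X^1)-\phi(X^2)\big)+k|\Delta|^2 .
\]
This is at most $2\delta+k|\Delta|^2$ on the support of $dL^1$, where also $|\nu(X^1)|=1$. The symmetric statement holds for $X^2$.

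The process $\Theta=\exp\{-k\phi(X^1)-k\phi(X^2)\}|\Delta|^2$ is comparable to $|\Delta|^2$, and It\^o's formula gives
\[
d\Theta\le C(\Theta+e^2)\,ds+2\delta\,(dL^1+dL^2)+dM,\qquad d\langle M\rangle\le C\Theta(\Theta+e^2)\,ds,
\]
for a local martingale $M$. After localization, (b) follows from Gronwall's lemma. Part (a) follows from the Burkholder--Davis--Gundy, Young and Gronwall inequalities.
\end{proof}

By $(\mathcal A1)$, $\cD$ satisfies a uniform exterior sphere condition and has a Lipschitz normal. Hence the Skorokhod problem in $\bar\cD$ is uniquely solvable for every continuous path \cite{Saisho}. Picard iteration and part (a) give a unique solution $y^{t,y}$ in \eqref{state}. Comparing two solutions, and a solution with a constant, we get
\begin{equation}\label{flow}
E_t\sup_{s\in[t,T]}|y^{t,y}_s-y^{t,y'}_s|^p\le C_p|y-y'|^p,\qquad E_t\sup_{r\in[t,s]}|y^{t,y}_r-y|^p\le C_p(s-t)^{p/2}.
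\end{equation}
All this holds for $\sG_t$-measurable $y,y'$ as well. It\^o's formula for $\phi(y^{t,y})$ shows that $EL_T\le C$.

\begin{thm}\label{thm-link}
Let $(w,\zeta)$ be a weak solution of \eqref{lin} that satisfies \eqref{Neu}. Then, for all $t\le\tau$ and $y\in\bar\cD$,
\begin{equation}\label{mart}
w_s(y^{t,y}_s)+\int_t^sf_r(y^{t,y}_r)\,dr,\quad s\in[t,\tau],\quad\text{is a martingale.}
\end{equation}
\end{thm}

\begin{proof}
\textbf{Step 1: a diffusion that stays inside $\cD$.}
Let $0<2\delta<\delta_0$, $\Gamma=1+2\sup|\Sigma^*\nu|^2$ and $b_\delta(r)=\Gamma(1/r-1/\delta)^+$. For $\phi(y)\ge\delta$, let $X=X^{\delta,y}$ solve
\[
dX_s=\big(\beta_s+b_\delta(\phi)\nu\big)(X_s)\,ds+\Sigma_s(X_s)\,d\overline W_s,\qquad X_t=y .
\]
The coefficients are locally Lipschitz in $\cD$. Write $r_s=\phi(X_s)$, $b_s=b_\delta(r_s)$ and $a_s=|\Sigma_s^*\nu|^2(X_s)$. If $g$ is $C^1$ and piecewise $C^2$, the drift of $g(r_s)$ is
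\[
g'(r_s)(\cL\phi+b_s)+\tfrac12g''(r_s)a_s .
\]
We use this for three choices of $g$, stopping at first when $r_s$ reaches $1/j$.

The choice $g(r)=r$ gives $E\int b_s\,ds\le C$. The choice $g'(r)=(r/\delta)\wedge1$ gives $E\int a_s1_{\{r_s<\delta\}}ds\le C\delta$. Finally take $g'=-b_\delta/\Gamma$ with $g=0$ on $[\delta,\infty)$. Then $g\ge0$ and $g(0+)=\infty$. On $\{r_s<\delta\}$ we have $1/r_s=b_s/\Gamma+1/\delta$, so the drift is at most
\[
-\frac{b_s^2}{2\Gamma}+Cb_s+\delta^{-2}a_s1_{\{r_s<\delta\}} .
\]
Hence the expectations of the stopped value of $g(r)$ and of $\int b_s^2\,ds$ are at most $C/\delta$, uniformly in $j$. It follows that $X$ never reaches $\partial\cD$, and that
\begin{equation}\label{pen}
E\int_t^\tau b_s\,ds\le C,\qquad E\int_t^\tau b_s^2\,ds\le\frac C\delta,\qquad E\sup_{s\le\tau}|X_s-y|\le C,
\end{equation}
with $C$ independent of $\delta$ and $y$. Lemma \ref{lem-stab}(b) now gives
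\begin{equation}\label{conv}
E|X^{\delta,y}_s-y^{t,y}_s|^2\le C\delta .
\end{equation}

\textbf{Step 2: mollification.}
Fix $A\in\sG_t$ and a probability density $\chi\in C_c(\cD)$. Take $R$ large and $\delta$ small, so that $\supp\chi\subset\bB_{R/2}\cap\{\phi\ge\delta\}$. For $j>1/\delta$, let $S$ be the minimum of $\tau$ and the exit time of $X^{\delta,y}$ from $Q=\bB_R\cap\{\phi>1/j\}$. For small $\eps$, on a neighbourhood of $\bar Q$,
\begin{equation}\label{moll}
-dw^\eps=[\cL w^\eps+\sigma:D\zeta^\eps+f^\eps+\mathcal R_\eps]\,ds-\zeta^\eps dW_s,
\end{equation}
where $\mathcal R_\eps=(\cL w+\sigma:D\zeta)^\eps-\cL w^\eps-\sigma:D\zeta^\eps$ is continuous in $y$. By Lemma \ref{lem-Fr} and dominated convergence, $\mathcal R_\eps\to0$ in $L^2(\Omega\times[0,\tau]\times Q')$ for each compact $Q'\subset\cD$.

The fields $w^\eps,\zeta^\eps$ and the whole drift in \eqref{moll} are smooth in $y$. The classical It\^o--Wentzell formula \cite[Theorem 3.3.1]{Kunita} shows that
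\[
w^\eps_s(X_s)+\int_t^s\big(f^\eps_r+\mathcal R_{\eps,r}-b_r\,\dn w^\eps_r\big)(X_r)\,dr,
\]
stopped at $S$, is a square integrable martingale.

Up to time $S$, the process $X^{\delta,y}$ agrees with the solution of an SDE with globally Lipschitz coefficients. Lemma \ref{lem-dens}, applied to $|\mathcal R_{\eps,r}|$ times a cutoff, therefore gives
\[
\int\chi(y)\,E\int_t^S|\mathcal R_{\eps,r}(X^{\delta,y}_r)|\,dr\,dy\to0\quad\text{as }\eps\downarrow0 .
\]
The constant in that lemma depends on $\delta$ and $j$, which are fixed at this stage. On $\bar Q\cap\{\phi<\delta\}$ we have $|\dn w^\eps_r|\le N_{2\delta,R+1}(r)+C_R\eps$.

Let $\eps\downarrow0$ and then $j\to\infty$. By \eqref{pen}, $X^{\delta,y}$ leaves $\bB_R$ with probability at most $C/R$. Since $w$ and $f$ are bounded, we obtain
\begin{multline}\label{err}
\Big|\int\chi(y)\,E\Big[1_A\Big(w_\tau(X^{\delta,y}_\tau)+\int_t^\tau f_r(X^{\delta,y}_r)\,dr-w_t(y)\Big)\Big]dy\Big|\\
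\le\frac CR+\sup_{y\in\supp\chi}E\int_t^\tau b_r\,N_{2\delta,R+1}(r)\,dr .
\end{multline}

\textbf{Step 3: the boundary layer.}
By \eqref{pen} and the Cauchy--Schwarz inequality, for every $\epsilon>0$ the last term in \eqref{err} is at most
\[
C\epsilon+C_R\Big(\frac1\delta\int_0^\tau\bP\big(N_{2\delta,R+1}(r)>\epsilon\big)dr\Big)^{1/2}.
\]
By \eqref{Neu}, that term therefore tends to zero with $\delta$. Let $\delta\downarrow0$, using \eqref{conv}, and then $R\to\infty$. The function
\[
y\mapsto E\Big[1_A\Big(w_\tau(y^{t,y}_\tau)+\int_t^\tau f_r(y^{t,y}_r)\,dr-w_t(y)\Big)\Big]
\]
thus integrates to zero against every $\chi$. It is continuous on $\bar\cD$ by \eqref{flow}, so it vanishes. Hence
\[
w_t(y)=E_t\Big[w_\tau(y^{t,y}_\tau)+\int_t^\tau f_r(y^{t,y}_r)\,dr\Big].
\]
Approximation by simple random variables extends this to $\sG_t$-measurable $y$. Applying it at time $s$ with starting point $y^{t,y}_s$ proves \eqref{mart}.
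\end{proof}

\section{Neumann problem of linear BSPDEs and boundary regularity}\label{sec4}

The first two propositions form a converse to Theorem \ref{thm-link}. In both, $w$ and $f$ are bounded $\sF$-predictable fields on $[0,\tau]\times\bar\cD$ that are Lipschitz in $y$, uniformly in $(\omega,t)$. Moreover $w$ is continuous, and \eqref{mart} holds for all $(t,y)$.

\begin{prop}\label{prop-int}
There is a unique $\zeta$ such that $(w,\zeta)$ is a weak solution of \eqref{lin}.
\end{prop}

\begin{proof}
On any open subset of $\cD$, the field $\zeta$ is determined by the martingale parts of $w$ tested against smooth functions. So it suffices to fix $\chi\in C_c^\infty(\cD)$ with $0\le\chi\le1$, and to construct $\zeta$ in the interior of $\{\chi=1\}$. Choose $\chi_1\in C_c^\infty(\cD)$ equal to $1$ within some distance $r_0>0$ of $\supp\chi$.

For $N\in\mathbb N$ put $h=\tau/N$, $t_k=kh$, $\eps=h^2$ and $\alpha_\eps=\frac12(\Sigma^\eps(\Sigma^\eps)^*+\eps^2I)$. On each $[t_k,t_{k+1})$, Theorem \ref{thm-whole} gives a spatially smooth solution in $\bR^n$ of
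\begin{gather*}
-dU=\big[\alpha_\eps:D^2U+\beta^\eps\cdot DU+\sigma^\eps:D\Psi+(\chi_1f)^\eps\big]ds-\Psi\,dW,\\
U_{t_{k+1}-}=(\chi_1w_{t_{k+1}})^\eps .
\end{gather*}
Let $B'$ be an additional independent Wiener process, and let $dX=\beta^\eps(X)ds+\Sigma^\eps(X)d\overline W+\eps\,dB'$ with $X_t=y$. By the It\^o--Wentzell formula,
\[
U_t(y)=E_t\Big[(\chi_1w_{t_{k+1}})^\eps(X_{t_{k+1}})+\int_t^{t_{k+1}}(\chi_1f_s)^\eps(X_s)\,ds\Big],\qquad t\in[t_k,t_{k+1}).
\]
Hence $|U|+|DU|\le C$, independently of $N$.

Let $y\in\supp\chi$, and let $X^0$ solve the unreflected equation with coefficients $\beta,\Sigma$ and $X^0_t=y$. Then $E_t\sup|X-X^0|\le C\eps$. The processes $X^0$ and $y^{t,y}$ agree until they leave $\bB_{r_0}(y)$. By a fourth moment estimate, this happens before $t_{k+1}$ with conditional probability at most $Ch^2$. Comparing with \eqref{mart}, we find
\[
|U-w|\le Ch^2\quad\text{on }[0,\tau)\times\supp\chi .
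\]
In particular, the jumps of $U$ at the times $t_k$ are $O(h^2)$ on $\supp\chi$.

Apply It\^o's formula to $\|\chi U\|^2$ on each subinterval, and integrate the terms with $D^2U$ and $D\Psi$ by parts once. Since $U$ and $DU$ are bounded, summing over $k$ gives
\[
E\int_0^\tau\|\chi\Psi\|^2ds\le C+CNh^2+CE\int_0^\tau\|\chi\Psi\|\,ds .
\]
Along a subsequence, $\chi\Psi$ therefore converges weakly in $L^2$ to a predictable field $\zeta$.

On $\supp\chi$ we have $U\to w$ uniformly and $DU\to Dw$ weakly in $L^2$. The approximating coefficients and their first derivatives converge boundedly and almost everywhere. The It\^o integral is weakly continuous in its integrand, and the jumps of $U$ sum to $O(h)$. So we can pass to the limit in the weak form of the equation, for test functions supported in the interior of $\{\chi=1\}$. The resulting identity holds a.s.\ for each $t$, and then for all $t$ by continuity.
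\end{proof}

\begin{prop}\label{prop-normal}
Assume \emph{(B)}. Let $t<\tau$, and let $\ell_1,\ell_2$ be Lipschitz constants of $w,f$ on the time interval $[t,\tau]$. There are $\delta_1\in(0,\delta_0)$ and $C$, independent of $w,f,t,\tau$, with the following property. If $y\in\bar\cD$, $h>0$ and $\phi(y)+h<\delta_1$, then
\[
|w_t(y+h\nu(y))-w_t(y)|\le C\big(\ell_1+(\tau-t)\ell_2\big)\,h\,\sqrt{\frac{\phi(y)+h}{\tau-t}}\quad\text{a.s.}
\]
\end{prop}

\begin{proof}
\textbf{Step 1: a coupling time.}
The fields $\cL\phi$ and $\Sigma^*\nu$ are bounded and Lipschitz. So (B) holds with $\kappa/2$ on $\{0\le\phi\le\delta_1\}$ for some $\delta_1$. For $g(r)=1-e^{-2Kr}$ we then have, on this strip,
\[
\cL(g\circ\phi)=2Ke^{-2K\phi}\big(\cL\phi-K|\Sigma^*\nu|^2\big)\le-c .
\]
Put $y'=y+h\nu(y)$ and $\delta=\phi(y')=\phi(y)+h$. Let $X=y^{t,y}$, $X'=y^{t,y'}$ and $\Delta=X'-X$. By \eqref{flow}, $\Delta^*=\sup_s|\Delta_s|$ satisfies $E_t(\Delta^*)^2\le Ch^2$. Define
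\begin{gather*}
S=\tau\wedge\inf\{s\ge t:\phi(X'_s)=\phi(X_s)\text{ or }\phi(X'_s)=\delta_1\},\\
A=\{\phi(X'_S)=\phi(X_S)\}.
\end{gather*}
Before $S$ we have $0\le\phi(X)<\phi(X')<\delta_1$, so $X'$ is not reflected on $[t,S]$. It\^o's formula gives $cE_t[S-t]+E_tg(\phi(X'_S))\le g(\delta)\le2K\delta$. On $A^c$, either $S=\tau$ or $\phi(X'_S)=\delta_1$. Therefore
\begin{equation}\label{S}
E_t[S-t]\le C\delta,\qquad E_t1_{A^c}\le\frac{C\delta}{\tau-t}.
\end{equation}

\textbf{Step 2: reflection cancels the initial displacement.}
Let $L$ be the reflection process of $X$. Then
\[
\Delta_S=h\nu(y)+I-\int_t^S\nu(X_s)\,dL_s,\qquad0\le\phi(X'_S)-\phi(X_S)=h+I'-L_S .
\]
Here $I$ and $I'$ are sums of $ds$ and $d\overline W$ integrals over $[t,S]$, with integrands bounded by $C|\Delta_s|$. The Burkholder--Davis--Gundy inequality and \eqref{S} give
\[
E_t\big(|I|+|I'|\big)\le CE_t\big[\Delta^*(S-t)^{1/2}\big]\le Ch\sqrt\delta .
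\]
Since $L_S\le h+|I'|$, we have $E_tL_S^2\le Ch^2$. As $h\le\delta$, it follows that
\[
E_t\sup_{s\le S}|X_s-y|^2\le CE_t[S-t]+CE_tL_S^2\le C\delta .
\]
On $A$ we have $h=L_S-I'$, and so
\[
\Delta_S=I-I'\nu(y)+\int_t^S\big(\nu(y)-\nu(X_s)\big)\,dL_s .
\]
The last integral is at most $CL_S\sup_{s\le S}|X_s-y|$ in norm. Thus $E_t[|\Delta_S|1_A]\le Ch\sqrt\delta$. By the Cauchy--Schwarz inequality and \eqref{S},
\[
E_t[|\Delta_S|1_{A^c}]\le Ch\sqrt{\delta/(\tau-t)},\qquad E_t\int_t^S|\Delta_s|\,ds\le Ch\sqrt{\delta(\tau-t)} .
\]
Finally, optional stopping in \eqref{mart} yields
\[
|w_t(y')-w_t(y)|\le\ell_1E_t|\Delta_S|+\ell_2E_t\int_t^S|\Delta_s|\,ds,
\]
which proves the claim.
\end{proof}

Under (SP), the square root decay gives second derivatives up to the boundary.

\begin{prop}\label{prop-H2}
Assume \emph{(SP)}. Let $(w,\zeta)$ be a weak solution of \eqref{lin} with $|Dw|\le C$ and $|\dn w|\le C\sqrt\phi$. Then \eqref{H2} holds with $(w,\zeta)$ in place of $(u,\psi)$.
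\end{prop}

\begin{proof}
\textbf{Step 1: localization.}
Fix $z$, $t$ and $A\in\sF_t$ with $\bP(A)>0$. Let $\chi_0$ be a standard cutoff that equals $1$ on $\bB_1(z)$ and is supported in $\bB_2(z)$. Let $\vartheta:\bR\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $0<2\delta<\delta_0$ put
\[
\chi=\chi_0\,\vartheta(\phi/\delta),\qquad\av{h}=E\Big[\int_t^\tau\!\!\int_{\supp\chi}h\,dy\,ds\,\Big|\,A\Big].
\]
Constants below do not depend on $z,t,A,\delta,\eps$.

Near $\supp\chi$, equation \eqref{moll} reads $-dw^\eps=H\,ds-\zeta^\eps dW$, with
\[
H=\alpha:D^2w^\eps+\sigma:D\zeta^\eps+g,\qquad g=\beta\cdot Dw^\eps+f^\eps+\mathcal R_\eps .
\]
The field $H$ is smooth in $y$, and $g$ is locally Lipschitz. For all sufficiently small $\eps$ we have $\av{g^2}\le C$, and $|\dn w^\eps|\le C\sqrt\delta$ on $\bB_2(z)\cap\{\delta\le\phi\le2\delta\}$. This set has volume at most $C\delta$. On it $|D\chi|\le C/\delta$, and elsewhere $|D\chi|\le C$. Consequently
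\begin{equation}\label{cut}
\av{|D\chi|^2|\dn w^\eps|^2}\le C .
\end{equation}
We now drop the superscript $\eps$, and set $\mathcal X=\av{\chi^2(|D^2w|^2+|D\zeta|^2)}$, which is finite.

Define $V_l=D_l-\nu_l\dn$ for $l=1,\dots,n$. These operators and $\dn$ have $C^2_b$ coefficients. Since $V_l\phi=\nu_l(1-|\nu|^2)$ vanishes on $\{|\phi|\le\delta_0\}$, we have $|V_l\chi|\le C$. For $V\in\{\dn,V_1,\dots,V_n\}$, It\^o's formula for $\|\chi Vw\|^2$ gives
\begin{equation}\label{energy}
\av{\chi^2|V\zeta|^2}\le C+2\av{\chi^2\,Vw\;VH}.
\end{equation}
By (SP), for $p\in\bR^n$ and $r\in\bR^d$,
\begin{equation}\label{coerc}
2\alpha^{ij}p_ip_j+2\sigma^{ik}p_ir_k+|r|^2=|\bar\sigma^*p|^2+|\sigma^*p+r|^2\ge c(|p|^2+|r|^2).
\end{equation}

\textbf{Step 2: the normal derivative.}
Let $v=\dn w$ and $\mathcal N=\av{\chi^2(|Dv|^2+|\dn\zeta|^2)}$. We have
\[
\dn H=\alpha:D^2v+\sigma:D(\dn\zeta)+\dn g+O(1+|D^2w|+|D\zeta|).
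\]
Insert this in \eqref{energy} and integrate the first three terms by parts once. By \eqref{coerc},
\begin{align*}
c\,\mathcal N\le C&+C\av{\chi(\chi+|D\chi|)\,|v|\,(|Dv|+|\dn\zeta|+|g|)}\\
&+C\av{\chi^2|g||Dv|}+C\av{\chi^2|v|(|D^2w|+|D\zeta|)} .
\end{align*}
By \eqref{cut} and the boundedness of $v$, the right side is at most $C(1+\mathcal N^{1/2}+\mathcal X^{1/2})$. Hence
\begin{equation}\label{N}
\mathcal N\le C(1+\mathcal X^{1/2}).
\end{equation}

\textbf{Step 3: the tangential derivatives.}
Since $D_i=V_i+\nu_i\dn$ and $\dn V_jw=V_jv+O(1)$, we have
\begin{equation}\label{split}
D_{ij}w=V_iV_jw+O(1+|Dv|),\qquad D_i\zeta=V_i\zeta+O(|\dn\zeta|).
\end{equation}
So $H=H_1+H_2$, where
\[
H_1=\alpha^{ij}V_iV_jw+\sigma^{ik}V_i\zeta^k,\qquad|H_2|\le C(1+|Dv|+|\dn\zeta|+|g|).
\]
Commuting the vector fields gives
\[
V_lH_1=\alpha^{ij}V_iV_j(V_lw)+\sigma^{ik}V_i(V_l\zeta^k)+O(1+|D^2w|+|D\zeta|).
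\]
Take $V=V_l$ in \eqref{energy}. Integrate the two leading terms of $V_lH_1$ by parts along $V_i$, and integrate $V_lH_2$ by parts along $V_l$. Only the bounded derivatives $V_i\chi$ of the cutoff appear.

Let $\mathcal T=\av{\chi^2(\sum_{i,l}|V_iV_lw|^2+\sum_l|V_l\zeta|^2)}$. Using \eqref{coerc} with $p_i=V_iV_lw$ and $r=V_l\zeta$, and then \eqref{N}, we get
\begin{align*}
c\,\mathcal T&\le C+C\mathcal X^{1/2}+C\av{\chi|H_2|\,(1+\chi|D^2w|)}\\
&\le C(1+\mathcal N)^{1/2}(1+\mathcal X)^{1/2}\le C(1+\mathcal X^{3/4}).
\end{align*}
By \eqref{split}, $\mathcal X\le C(1+\mathcal N+\mathcal T)\le C(1+\mathcal X^{3/4})$. Thus $\mathcal X\le C$.

It\^o's formula for $\|\chi w\|^2$ then gives $\av{\chi^2|\zeta|^2}\le C+2\av{\chi^2wH}\le C$. Let $\eps\downarrow0$, using weak lower semicontinuity, and then $\delta\downarrow0$. Since $A$ is arbitrary, \eqref{H2} follows.
\end{proof}

\section{Unique solvability of BSPDE \eqref{BSPDE} and the verification theorem}\label{sec5}

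For $u\ge0$ and $x\in\bR$, direct minimization gives
\begin{multline}\label{Ham}
F(s,y,u)|x|^q=\min_{\xi,\rho(\cdot)}\Big\{\eta|\xi|^q+\lambda|x|^q-qu|x|^{q-1}\operatorname{sgn}(x)\,\xi\\
+\int_\cZ\big(\gamma|\rho|^q+u|x-\rho|^q-u|x|^q\big)\,d\mu\Big\},
\end{multline}
with minimizers as in \eqref{feedback}. Take $x=1$, and use the minimizer at one point as a competitor at another. This shows that, for $0\le u,u'\le M$,
\begin{equation}\label{FLip}
|F(s,y,u)-F(s,y',u')|\le C(1+M^{q^*})|y-y'|+C(1+M^{q^*-1})|u-u'| .
\end{equation}

\subsection{Existence and regularity}

The next lemma is known in substance. Existence and optimality go back to \cite{AJK,KP}, and uniqueness through verification is used in \cite{GHQ,GHS,EQW}. We give a short proof of the form we need.

Fix a continuous $\sG$-adapted process $X$ on $[t,T]$ with values in $\bar\cD$. Let $\mathfrak c_s$ denote the integrand in \eqref{value} with $X$ in place of $y^{t,y}$. Call $Y$ a \emph{solution along $X$} if it is nonnegative, continuous and $\sG$-adapted on $[t,T)$, bounded on $[t,\tau]$ for each $\tau<T$, and $Y_s+\int_t^sF(r,X_r,Y_r)\,dr$ is a martingale on $[t,T)$.

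\begin{lem}\label{lem-BSDE}
There is exactly one solution $Y$ along $X$ such that $Y_s\to\infty$ a.s.\ as $s\uparrow T$. It obeys the bounds in \eqref{bounds}. The minimum of $E_t\int_t^T\mathfrak c_s\,ds$ over admissible controls is $Y_t|x|^q$, and it is attained by \eqref{feedback} with $(Y_s,X_s)$ in place of $(u_s(y_s),y_s)$. For this control,
\begin{equation}\label{sub}
Y_s|x_s|^q+\int_t^s\mathfrak c_r\,dr,\qquad s\in[t,T),
\end{equation}
is a martingale.
\end{lem}

\begin{proof}
Let $Y$ be any solution along $X$. By It\^o's formula and \eqref{Ham}, the process \eqref{sub} is a local submartingale for every control with integrable cost. For the feedback control, $|x_s|$ is nonincreasing and \eqref{sub} is a martingale.

Selling at constant speed over $[s,\tau]$ gives $Y_s\le\Lambda(\tau-s)^{1-q}+\Lambda(\tau-s)$. Letting $\tau\uparrow T$ proves the upper bound in \eqref{bounds}.

Now take an admissible control. Given $\bar\sF_s$, the measure $\pi$ has no atom in $(s,T]\times\cZ$ with probability at least $e^{-\mu(\cZ)T}$. On that event $x_s=\int_s^T\xi_r\,dr$. H\"older's inequality gives
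\begin{equation}\label{nojump}
|x_s|^q\le e^{\mu(\cZ)T}(T-s)^{q-1}E_s\int_s^T|\xi_r|^q\,dr .
\end{equation}
So $|x_s|^q$ is dominated by a uniformly integrable martingale, and $E[Y_\tau|x_\tau|^q]\to0$ as $\tau\uparrow T$. Working on $\bar\sF_t$-sets where the conditional cost is bounded, we deduce that $Y_t|x|^q\le E_t\int_t^T\mathfrak c_s\,ds$.

Suppose in addition that $Y_s\to\infty$, and use the feedback control. Fatou's lemma in \eqref{sub} shows that $x_{T-}=0$ and $E_t\int_t^T\mathfrak c_s\,ds\le Y_t|x|^q$. Since $\eta\ge\kappa_0$ and $|\rho^*|\le|x|$, this control is admissible, and hence optimal. The same holds from every starting time, so $Y$ is unique. The lower bound in \eqref{bounds} follows from \eqref{nojump}.

For existence, solve the BSDE with terminal value $M\in\mathbb N$ and Lipschitz driver $F(s,X_s,u^+\wedge(M+\Lambda T))$. We have $F(s,y,0)\ge0$, and $F\le\Lambda$ for $u\ge0$. By comparison, the solution $Y^M$ lies in $[0,M+\Lambda T]$ and increases with $M$. Thus $Y^M$ is a solution along $X$ and obeys the upper bound in \eqref{bounds}. Dominated convergence and Doob's inequality show that $Y=\sup_MY^M$ is a solution along $X$. Finally, $\liminf_{s\uparrow T}Y_s\ge M$ for every $M$.
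\end{proof}

Write $Y^{t,y}$ for this solution along $y^{t,y}$.

\begin{lem}\label{lem-Lip}
For $\sG_t$-measurable $y,y'\in\bar\cD$, we have $|Y^{t,y}_t-Y^{t,y'}_t|\le C(T-t)^{1-q}|y-y'|$ a.s.
\end{lem}

\begin{proof}
Let $Y=Y^{t,y}$, and let $x_s\in[0,1]$ be the corresponding optimal position with $x_t=1$. By \eqref{bounds}, the rate $a_s=(Y_s/\eta_s(y^{t,y}_s))^{q^*-1}$ lies between $c_1/(T-s)$ and $C/(T-s)$, for some $c_1>0$.

We have $\mathfrak c_s\ge\eta|\xi^*_s|^q=a_sY_sx_s^q$. So, by \eqref{sub}, $(T-s)^{-c_1}Y_sx_s^q$ is a supermartingale. Together with \eqref{bounds}, this gives
\[
E_tx_s^q\le C\Big(\frac{T-s}{T-t}\Big)^{q-1+c_1}.
\]
Choose $p\ge2$ so large that $k=(q-1+c_1)(1-1/p)>q-1$. Use the same control in the problem started at $y'$. Since $|\rho^*_s|\le x_{s-}\le1$, assumption $(\mathcal A3)$, H\"older's inequality and \eqref{flow} yield
\begin{align*}
Y^{t,y'}_t-Y^{t,y}_t&\le C\int_t^T(T-s)^{-q}E_t\big[|y^{t,y'}_s-y^{t,y}_s|\,x_s^q\big]ds\\
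&\le C|y-y'|\int_t^T(T-s)^{-q}\Big(\frac{T-s}{T-t}\Big)^kds\le\frac{C|y-y'|}{(T-t)^{q-1}} .
\end{align*}
Exchanging $y$ and $y'$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (i) and (iv)]
\textbf{Step 1: the random field.}
For deterministic $y$, put $u_t(y)=Y^{t,y}_t$. Both $y^{t,y}$ and $Y^{t,y}$ can be constructed in the filtration generated by $W$ and the increments of $B$ after $t$. Hence $u_t(y)$ is $\sF_t$-measurable.

By Lemma \ref{lem-Lip}, each $u_t$ has a Lipschitz version. The identity $Y^{t,y}_t=u_t(y)$ extends to simple $\sG_t$-measurable $y$ by uniqueness, and to all $\sG_t$-measurable $y$ by Lemma \ref{lem-Lip}. Restarting at time $s$ gives
\begin{equation}\label{YU}
Y^{t,y}_s=u_s(y^{t,y}_s)\quad\text{a.s.,}\qquad t\le s<T .
\end{equation}

To obtain continuity in time, fix $y$ and $\tau<T$. Let $t_k=k2^{-j}\tau$ and
\[
\epsilon_j=\max_{k<2^j}\ \sup_{s\in[t_k,t_{k+1}]}|y^{t_k,y}_s-y| .
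\]
By \eqref{flow}, $E\epsilon_j^4\le C2^{-j}$, so $\epsilon_j\to0$ a.s. By \eqref{YU},
\[
|u_s(y)-Y^{t_k,y}_s|\le C_\tau\epsilon_j\quad\text{a.s.,}\qquad s\in[t_k,t_{k+1}].
\]
The processes $Y^{t_k,y}$ are continuous. Hence $u_\cdot(y)$ is a.s.\ uniformly continuous on the dyadic points of $[0,\tau]$. By the same inequality, its continuous extension is a modification. Doing this for a countable dense set of points $y$ gives a jointly continuous version of $u$. For this version, \eqref{YU} holds for all $s$ simultaneously.

\textbf{Step 2: the equation.}
Lemmas \ref{lem-BSDE} and \ref{lem-Lip} give \eqref{bounds}, the first bound in \eqref{grad}, and the terminal condition. Let $f_s(y)=F(s,y,u_s(y))$. By \eqref{FLip}, $f_s$ has Lipschitz constant at most $C(T-s)^{-q}$. By \eqref{YU}, the pair $(u,f)$ satisfies \eqref{mart} for each $\tau<T$. Proposition \ref{prop-int} now supplies $\psi$.

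Apply Proposition \ref{prop-normal} with $\tau=(t+T)/2$. By continuity, its conclusion holds a.s.\ for all $(t,y,h)$ simultaneously. Letting $h\downarrow0$ gives the second bound in \eqref{grad} on $\{\phi<\delta_1\}$. On $\{\phi\ge\delta_1\}$ it follows from the first bound. In particular \eqref{Neu} holds, and (i) is proved. Part (iv) follows from \eqref{grad} and Proposition \ref{prop-H2}.
\end{proof}

\subsection{Verification and uniqueness}

\begin{proof}[Proof of Theorem \ref{main} (ii) and (iii)]
\textbf{Step 1.}
Let $(u,\psi)$ be any weak solution. By Theorem \ref{thm-link}, $Y_s=u_s(y^{t,y}_s)$ is a solution along $y^{t,y}$. It tends to infinity, because each path of $y^{t,y}$ stays in a compact set. Lemma \ref{lem-BSDE} gives (ii). Hence $u$ is unique, and $u$ determines $\psi$.

Now assume (NC), and assume only that $u_t(y)\to\infty$ for a.e.\ $(\omega,y)$. Then $Y$ is still a solution along $y^{t,y}$, and we must show that $Y_s\to\infty$. It suffices to prove that the blow-up is locally uniform in the open set $\cD$, and that $y^{t,y}_T\in\cD$ a.s.

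\textbf{Step 2: blow-up in the interior.}
Fix $M>0$, a closed ball $Q\subset\cD$, and a cutoff $\chi_1\in C_c(\cD;[0,1])$ equal to $1$ near $Q$. Since $F\ge-C_M$ for $0\le u\le M$, Tanaka's formula gives
\[
(M-u_s(y))^+\le E_s\big(M-u_r(y^{s,y}_r)\big)^++C_M(T-s),\qquad s<r<T .
\]
Let $X^{s,y}$ be the unreflected diffusion, with $y\in Q$. Outside an event of conditional probability at most $C_Q(T-s)$, it agrees with $y^{s,y}$ and stays in $\{\chi_1=1\}$. Put $g_r=\chi_1(M-u_r)^+$. Then
\[
(M-u_s(y))^+\le E_s\,g_r(X^{s,y}_r)+C_{M,Q}(T-s).
\]
By dominated convergence, $E\|g_r\|^2\to0$ as $r\uparrow T$. By Lemma \ref{lem-dens}, the first term on the right tends to zero in $L^1(\Omega\times Q)$. Using continuity, we get a.s.\ $u_s\ge M-C_{M,Q}(T-s)$ on $Q$ for all $s<T$. So the blow-up is uniform on $Q$.

\textbf{Step 3: the terminal position.}
Write $r_s=\phi(y^{t,y}_s)$ and $h=T-s$. By (NC) and Lipschitz continuity, $|\Sigma^*\nu|^2\ge\kappa-C\phi$ on $\bar\cD$. The process $r^2$ has no $dL$ term, and its drift is at least $\kappa-Cr$. By \eqref{flow}, for small $h$,
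\[
E_sr_T^2\ge r_s^2+\kappa h-Ch(r_s+\sqrt h)\ge\tfrac12(r_s^2+\kappa h),\qquad E_sr_T^4\le C(r_s^2+h)^2 .
\]
The Cauchy--Schwarz inequality gives $E_s1_{\{r_T>0\}}\ge(E_sr_T^2)^2/E_sr_T^4\ge c$. As $s\uparrow T$, the left side converges a.s.\ to $1_{\{r_T>0\}}$. Hence $r_T>0$ a.s.
\end{proof}

\subsection{The role of the hypotheses}

\begin{proof}[Proof of Theorem \ref{main} (v)]
Failure of (B) means that $\Sigma(a)=0$ and $\beta(a)\ge0$. The unreflected diffusion $X$ then stays in $[a,\infty)$, as one sees from It\^o's formula for $((X-a)^-)^2$ and Gronwall's lemma. So $L=0$.

Take $\lambda=0$, $\gamma=\infty$ and $\eta(y)=2-e^{-(y-a)^+}$, and suppose that a weak solution exists. Let $t\le T/2$ and $a<y<y'<a+1$. We have $y^{t,y'}_s-y^{t,y}_s=(y'-y)\mathcal E_s$, where $\mathcal E>0$ is the stochastic exponential of an It\^o process with bounded coefficients. By (ii) and \eqref{bounds}, the optimal rate $\xi'$ for the initial state $(1,y')$ is at least some $c>0$ on $[t,3T/4]$. Using $\xi'$ in the problem started at $y$, we obtain
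\begin{align*}
u_t(y')-u_t(y)&\ge E_t\int_t^T\big(\eta(y^{t,y'}_s)-\eta(y^{t,y}_s)\big)|\xi'_s|^q\,ds\\
&\ge c(y'-y)\int_t^{3T/4}E_t\exp\big(a-y^{t,y'}_s+\log\mathcal E_s\big)\,ds\ \ge\ c'(y'-y).
\end{align*}
The last step is Jensen's inequality. Thus $Du\ge c'>0$ on $[0,T/2]\times(a,a+1)$, which contradicts \eqref{Neu}.
\end{proof}

\begin{rmk}
Part (iv) fails if (SP) is replaced by (NC). On $(a,\infty)$ take $d=1$, $\beta=\bar\sigma=\lambda=0$, $\gamma=\infty$, $\sigma(y)=(a+1-y)^+\wedge1$ and a deterministic $\eta=\eta(y)$. For $y>a+1$ the factor does not move, so $u_t(y)=\eta(y)(T-t)^{1-q}$. The solution is therefore no smoother than the Lipschitz function $\eta$.
\end{rmk}

\begin{rmk}\label{rmk-sign}
Uniqueness fails among solutions of arbitrary sign, even under (SP). Let $q=2$, $\eta=1$, $\lambda=0$ and $\gamma=\infty$, so that $u_t=1/(T-t)$. Let $R_0=1/2$ and
\[
dR_t=-\Big(\frac{R_t}{T-t}+\frac{R_t^2}{(T-t)^3}\Big)dt+\frac{R_t(1-R_t)}{T-t}\,dW^1_t .
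\]
The solution stays in $(0,1)$ on $[0,T)$. The process $R_t/(T-t)$ is a nonnegative supermartingale, so $R_t\to0$ a.s. Hence $M_t=\int_0^t(1-R_s)(T-s)^{-1}dW^1_s$ satisfies $\langle M\rangle_t\sim1/(T-t)$. Since $R\le\exp(M-\frac12\langle M\rangle)$, it follows that $R_t/(T-t)^3\to0$ a.s.

The process $\tilde u_t=(T-t)^{-1}-R_t(T-t)^{-3}$ has drift $\tilde u_t^2$, is bounded on each $[0,\tau]$, and tends to $+\infty$. It is thus a second, spatially constant solution of \eqref{BSPDE}. It meets every requirement of Definition \ref{def-sing} except nonnegativity.
\end{rmk}

\appendix
\section{Three facts in the whole space}

\begin{thm}[see \cite{DM}]\label{thm-whole}
Let $a,b,\sigma$ be $\sF$-predictable coefficients on $[t_0,t_1]\times\bR^n$ that are bounded together with each of their spatial derivatives. Suppose that $a$ is symmetric and $2a-\sigma\sigma^*\ge cI$ for some $c>0$. Suppose that, for every $k$, $G\in L^2(\Omega,\sF_{t_1};H^k)$ and the predictable field $f$ lies in $L^2(\Omega\times[t_0,t_1];H^k)$. Then
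\[
-dU=[a:D^2U+b\cdot DU+\sigma:D\Psi+f]\,dt-\Psi\,dW,\qquad U_{t_1}=G,
\]
has a predictable solution with $U\in L^2(\Omega;C([t_0,t_1];H^k))$ and $\Psi\in L^2(\Omega\times[t_0,t_1];H^k)$ for every $k$.
\end{thm}

\begin{lem}[Friedrichs; see {\cite[Lemma II.1]{DL}} and its proof]\label{lem-Fr}
Let $a$ be Lipschitz, $g\in L^2(\mathcal O)$ for an open set $\mathcal O$, and $Q\subset\mathcal O$ compact. Then $(aD_ig)^\eps-aD_ig^\eps\to0$ in $L^2(Q)$. For $\eps<\operatorname{dist}(Q,\partial\mathcal O)$, its norm is at most $C\operatorname{Lip}(a)\|g\|_{L^2(\mathcal O)}$.
\end{lem}

The last lemma is a change of variables in the spirit of \cite{BM}. It requires no independence between $g$ and the flow.

\begin{lem}\label{lem-dens}
Let $b,S$ be bounded predictable fields that are uniformly Lipschitz in $y\in\bR^n$. Let $dX^y=b(X^y)\,ds+S(X^y)\,d\overline W$ with $X^y_t=y$. Let $g\ge0$ be a random field that is continuous in $y$, and let $0\le\chi\in L^2(\bR^n)$. Then
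\[
E\int\chi(y)\,g(X^y_s)\,dy\le C\|\chi\|\,\big(E\|g\|^2\big)^{1/2},\qquad t\le s\le T,
\]
where $C$ depends only on $T$, the dimensions and the Lipschitz constants.
\end{lem}

\begin{proof}
Suppose first that $b,S$ have bounded spatial derivatives of all orders. Then $y\mapsto X^y_s$ is a diffeomorphism \cite[Section 4.6]{Kunita}. Writing $S^k$ for the columns of $S$, its Jacobian is
\[
J=\exp\Big(\int_t^s\operatorname{div}S^k\,d\overline W^k+\int_t^s\Big(\operatorname{div}b-\tfrac12\operatorname{tr}(DS^kDS^k)\Big)dr\Big),
\]
with the coefficients evaluated along $X^y$. Hence $EJ^{-1}\le C$. Since $\int g(X^y_s)^2J\,dy=\|g\|^2$, the Cauchy--Schwarz inequality gives the claim.

In general, mollify $b$ and $S$; this does not increase their Lipschitz constants. Along a subsequence the solutions converge for a.e.\ $(\omega,y)$, and Fatou's lemma applies.
\end{proof}

\end{document}
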